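# Sharp Error Bounds for Two-Sided Sketching with Power Iteration in Tensor Train Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TT-subSKETCH algorithm of Yu, Pan, Jian and Cai computes a tensor train (TT) approximation of rank $s$ using $q$ power iterations and left sketches with $l$ rows. Its known error bound depends on the mode sizes and on random intermediate matrices. We bound its expected squared Frobenius error by an explicit multiple of the best squared error at TT-rank $r\le s-2$. The multiple does not depend on the mode sizes. In the order $d$ it grows like $d^{2q/(2q+1)}$ if $l\ge 2s+2$, linearly if $l=2s+1$, and exponentially if $l\le 2s$. For proportionally large ranks the bound is sharp within a factor of 12, for all $d$ and $q$. If also $l/s\to\infty$, it gives the exact limit of the worst-case ratio at every order. For $q\ge1$ we also prove a dimension-free bound with $r=s$.

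## 1. Introduction

Data with many indices can rarely be stored entry by entry, and low-rank tensor formats are the usual remedy [11]. The TT format of Oseledets [14] needs a number of parameters that is linear in the order $d$. His TT-SVD algorithm performs $d-1$ truncated singular value decompositions (SVDs), and its squared Frobenius error is at most $d-1$ times the best possible.

Randomization lowers the cost of these SVDs. Halko et al. [9] analyzed the randomized SVD and its power scheme. Tropp et al. [15] analyzed a two-sided sketch that reads a matrix once. Epperly and Webber [7] recently obtained sharp worst-case Frobenius bounds for both matrix methods without power iteration.

Several authors have carried these methods over to tensors. Huber et al. [10] proved a squared-error factor proportional to $d-1$ for an oversampled randomized TT-SVD. Cazeaux et al. [2] proved a factor of the same type for structured sketches. Mahankali et al. [13] reached the factor $1+\varepsilon$ in near input-sparsity time, with output rank $O(dr/\varepsilon)$ up to a logarithm. Kressner et al. [12] gave a two-sided streaming method whose error bound contains a product over the unfoldings, and Bucci and Verzella [1] extended it to trees.

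Power and Krylov iterations are used when singular values decay slowly. Yu et al. [16] applied block Krylov iteration to TT approximation, and Dong et al. [6] combined power iteration with two-sided sketching in the Tucker format. The closest work is that of Yu, Pan, Jian and Cai [17], who introduced TT-subSKETCH. Their main bound, recalled in (2.4), has $d-1$ terms. Each term contains a factor that grows with the mode sizes and a singular value of a random matrix formed during the sweep. The bound therefore does not compare the output with a best approximation of the input.

In this paper we make that comparison and show that it is sharp. Put $\alpha=1/(2q+1)$ and $f=s/(l-s-1)$, and let $\operatorname{opt}_r(\mathcal A)$ be the best Frobenius error at TT-rank $r$. For $s\ge r+2$ and $l\ge 2s+2$, our main theorem gives

$$
\mathbb E\|\mathcal A-\hat{\mathcal A}\|_F^2\le(1+\sqrt f)^2\left[\frac1{1-f}+K_q\Big(\frac{r}{(1-f)(s-r-1)}\Big)^{\alpha}\Big(\frac{r(d-1)}{s-1}\Big)^{1-\alpha}\right]\operatorname{opt}_r(\mathcal A)^2,\tag{1.1}
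$$

where $K_q=\alpha^{2\alpha}(1-\alpha)^{1-\alpha}\le1$. Unlike the factors above, this one is sublinear in $d$ at fixed ranks. For $q=1$, $s=2r+1$ and $l=5s+1$, it is below $3+0.58(d-1)^{2/3}$.

The full result, Theorem 3.2, covers every $l\ge s+2$ through a scalar recursion. Theorem 4.1 shows that for large ranks this recursion determines the worst case at every order within an absolute constant, and exactly when $l/s\to\infty$. In particular, $K_q$ cannot be lowered.

Two ideas have earlier sources. Charging truncation losses to a decreasing potential is familiar from Frequent Directions [8], and our hard tensors are modeled on the streams that defeat the incremental SVD [5]. Also, our Lemma A.4 is a one-sided, assumption-free form of the resolvent approximations of Dereziński et al. [3] and Dereziński and Rebrova [4].

Section 2 recalls the algorithm. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes. The technical lemmas are in Appendix A.

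## 2. Background

### 2.1. Notation

For $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$, the unfolding $A_{[k]}$ has rows indexed by the first $k$ modes. The TT-rank is $(\operatorname{rank}A_{[k]})_{k<d}$. We write $\operatorname{opt}_{\mathbf r}(\mathcal A)$ for the Frobenius distance from $\mathcal A$ to the closed set of tensors of TT-rank at most $\mathbf r=(r_1,\dots,r_{d-1})$. The tail energy of a matrix is $\tau_j^2(A)=\sum_{i\ge j}\sigma_i^2(A)$.

All projectors are orthogonal. A projector on tensors *acts after mode $k$* if it multiplies the $k$-th unfolding on the right by a matrix projector. A Gaussian matrix has independent standard normal entries, and $\|\mathcal X\|_{L^2}=(\mathbb E\|\mathcal X\|_F^2)^{1/2}$. Throughout,

$$
m=2q+1,\qquad \alpha=1/m,\qquad \gamma=\alpha^\alpha(1-\alpha)^{1-\alpha},\qquad 0^0=1 .
$$

The weighted AM–GM inequality then reads $x^\alpha y^{1-\alpha}\le\gamma(x+y)$ for $x,y\ge0$.

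### 2.2. Subspace power iteration

Let $A=U\Sigma V^\top$ be a compact SVD of rank $\nu$, and let $\Omega$ be Gaussian with $s$ columns. Subspace power iteration returns a matrix $Q$ with $s$ orthonormal columns whose range contains that of $(AA^\top)^qA\Omega$. Put $R=(I-QQ^\top)A$.

If $\nu\le s$, then $R=0$ almost surely. Otherwise $QQ^\top=U\Pi U^\top$, where $\Pi$ projects onto the range of $D^{1/2}G$. Here $G=V^\top\Omega$ is Gaussian, $D=\operatorname{diag}(\mu_i)$ and $\mu_i=\sigma_i^{2m}$.

Changing the signs of rows of $G$ shows that $\mathbb E\Pi$ is diagonal. Write $\mathbb E\Pi=\operatorname{diag}(\pi_i)$ and $\theta_i=1-\pi_i$. For a fixed projector $P$, with $z_i=\|PVe_i\|^2$, we obtain

$$
\mathbb E\|RP\|_F^2=\sum_iz_i\sigma_i^2\theta_i,\qquad \mathbb E\|Q^\top AP\|_F^2=\sum_iz_i\sigma_i^2\pi_i. \tag{2.1}
$$

For $\nu>s\ge2$ we also set

$$
\kappa=\frac1{s-1}\sum_i\mu_i\theta_i,\qquad\hat\pi_i=\frac{\mu_i\theta_i}{\kappa},\qquad\text{so that}\quad\sum_i\hat\pi_i=s-1,\quad\sum_i\pi_i=s. \tag{2.2}
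$$

Lemma A.4 states that $\hat\pi_i\le\pi_i$ for every $i$.

### 2.3. TT-subSKETCH

We denote the output ranks by $s_k$ and reserve $r_k$ for the comparison ranks. Assume $s_0=1$, $s_k\le\min(s_{k-1}n_k,\,n_{k+1}\cdots n_d)$ and $l_k\ge s_k+2$.

**Algorithm 2.1** (TT-subSKETCH [17]). Set $A^{(1)}=A_{[1]}$. For $k=1,\dots,d-1$:

1. Compute $Q^{(k)}$, with $s_k$ columns, from $A^{(k)}$ as in Section 2.2, using a fresh Gaussian $\Omega^{(k)}$.
2. Draw a fresh Gaussian $\Psi^{(k)}$ with $l_k$ rows, and set $X^{(k)}=(\Psi^{(k)}Q^{(k)})^\dagger\Psi^{(k)}A^{(k)}$.
3. Reshape $Q^{(k)}$ into the $k$-th core, and $X^{(k)}$ into a matrix $A^{(k+1)}$ with $s_kn_{k+1}$ rows.

The last core is $X^{(d-1)}$, and the cores define $\hat{\mathcal A}$.

In [17], $\Omega^{(k)}$ has $p$ further columns, but only the first $s_k$ columns of an unpivoted QR factor are kept. In exact arithmetic the further columns do not affect the range described in Section 2.2, so we omit them.

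Let $U_0=1$, $\tilde U_k=U_{k-1}\otimes I_{n_k}$ and $U_k=\tilde U_kQ^{(k)}$, with indices ordered consistently with the reshaping. These matrices have orthonormal columns. Let $\mathcal A_k$, $\mathcal R_k$ and $\mathcal N_k$ be the tensors whose $k$-th unfoldings are, respectively,

$$
U_kX^{(k)},\qquad \tilde U_k(I-Q^{(k)}Q^{(k)\top})A^{(k)},\qquad U_k(X^{(k)}-Q^{(k)\top}A^{(k)}).
$$

With $\mathcal A_0=\mathcal A$, the $k$-th unfolding of $\mathcal A_{k-1}$ is $\tilde U_kA^{(k)}$. Hence

$$
\mathcal A_k=\mathcal A_{k-1}-\mathcal R_k+\mathcal N_k,\qquad \mathcal A_{d-1}=\hat{\mathcal A}. \tag{2.3}
$$

Thus step $k$ discards $\mathcal R_k$ and adds the sketching noise $\mathcal N_k$. We write $\mathbb E_k$ for expectation given the first $k$ steps, and

$$
f_k=\frac{s_k}{l_k-s_k-1},\qquad f=\max_kf_k,\qquad\bar f=\max(1,f).
$$

The main theorem of [17, Section 3.1] asserts that

$$
\mathbb E\|\mathcal A-\hat{\mathcal A}\|_2^2\le\sum_{k=1}^{d-1}C_k\,\sigma_{s_k+1}^2(A^{(k)}). \tag{2.4}
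$$

For fixed sketch sizes, $C_k$ is of order $N_k^{1+\alpha}$, where $N_k$ is the smaller dimension of an auxiliary unfolding. We work in the Frobenius norm. It dominates the spectral norm of every unfolding and, unlike that norm, is preserved by the reshaping in step 3.

*Remark.* For $q=0$, no bound of the form (2.4) can hold. Take $d=2$, $s_1=1$ and $A=\operatorname{diag}(1,\sigma)$ with $0<\sigma<1$. Then $\theta_1=\sigma/(1+\sigma)$ and $\theta_2=1/(1+\sigma)$. Since $R$ has rank one, $\mathbb E\|A-\hat A\|_2^2\ge\mathbb E\|R\|_F^2=\sigma$, which is not $O(\sigma^2)$.

## 3. Error analysis of two-sided sketching for TT approximation

We begin with matrices. The next theorem says that subspace power iteration can lose energy inside a low-dimensional subspace only if it also removes energy outside that subspace.

**Theorem 3.1.** *In the setting of Section 2.2, let $s\ge r+2$. Let $P$ be a fixed projector of rank at most $r$, and let $P_\perp=I-P$. Then*

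$$
\mathbb E\|RP\|_F^2\le\omega(r,s)\big(\mathbb E\|RP_\perp\|_F^2\big)^{\alpha}\big(\mathbb E\|Q^\top AP_\perp\|_F^2\big)^{1-\alpha},\qquad \omega(r,s)=\frac{\gamma\,r}{(s-r-1)^\alpha(s-1)^{1-\alpha}}.
$$

*Proof.* We may assume $\nu>s$. Call the three expectations $a,b,c$ in order of appearance. In (2.1) we have $0\le z_i\le1$ and $\sum_i z_i\le r$. Put $t=\sum_iz_i\hat\pi_i$. By Lemma A.4, $t\in[0,r]$ and

$$
\sigma_i^2\theta_i=(\kappa\hat\pi_i)^\alpha\theta_i^{1-\alpha}\le\kappa^\alpha\hat\pi_i^\alpha(1-\hat\pi_i)^{1-\alpha}.
$$

Hölder's inequality gives $a\le\kappa^\alpha t^\alpha(r-t)^{1-\alpha}$. Using Hölder's inequality and Lemma A.4 again,

$$
b^\alpha c^{1-\alpha}\ge\sum_i(1-z_i)\sigma_i^2\theta_i^\alpha\pi_i^{1-\alpha}=\kappa^\alpha\sum_i(1-z_i)\hat\pi_i^\alpha\pi_i^{1-\alpha}\ge\kappa^\alpha(s-1-t).
$$

Finally, the AM–GM inequality gives

$$
[(s-r-1)t]^\alpha[(s-1)(r-t)]^{1-\alpha}\le\gamma\,r\,(s-1-t).
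$$

The three estimates together prove the claim. ∎

### 3.1. Quasi-optimality of TT-subSKETCH

Let $\omega_k=\omega(r_k,s_k)$. Starting from $v_d=w_d=0$, define for $k=d-1,\dots,1$

$$
\begin{aligned}
v_k&=\max_{0\le x\le1}\big\{x+\omega_kx^\alpha(1-x)^{1-\alpha}+(1-x+f_kx)\,v_{k+1}\big\},\\
w_k&=\max_{0\le x\le1}\big\{\omega_kx^\alpha(1-x)^{1-\alpha}+(1-x+f_kx)\,w_{k+1}\big\}.
\end{aligned}\tag{3.1}
$$

**Theorem 3.2** (main theorem). *Let $q\ge0$, $s_k\ge r_k+2$ and $l_k\ge s_k+2$. For every tensor $\mathcal A$, the output of Algorithm 2.1 satisfies*

$$
\mathbb E\|\mathcal A-\hat{\mathcal A}\|_F^2\le\min\Big\{(1+\sqrt f)^2v_1,\ \big(1+\bar f^{(d-1)/2}+(1+\sqrt f)\sqrt{w_1}\big)^2\Big\}\operatorname{opt}_{\mathbf r}(\mathcal A)^2. \tag{3.2}
$$

*Proof.* Let $\mathcal B$ be a best approximation of TT-rank at most $\mathbf r$. Let $P_k$ be the projector, acting after mode $k$, that projects the rows of the $k$-th unfolding onto the row space of $B_{[k]}$. Set $P_d=I$. Each row of $B_{[k]}$ consists of $n_{k+1}$ rows of $B_{[k+1]}$, so the ranges of $P_1,\dots,P_d$ increase. Define

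$$
a_k=\mathbb E\|P_k\mathcal R_k\|_F^2,\qquad b_k=\mathbb E\|(I-P_k)\mathcal R_k\|_F^2,\qquad\Phi_k=\mathbb E\|(I-P_k)\mathcal A_{k-1}\|_F^2 .
$$

Since $P_1\mathcal B=\mathcal B$, we have $\Phi_1\le\operatorname{opt}_{\mathbf r}(\mathcal A)^2$.

Apply Theorem 3.1 to $A^{(k)}$ given the first $k-1$ steps, and average using Hölder's inequality. This gives

$$
a_k\le\omega_kb_k^\alpha(\Phi_k-b_k)^{1-\alpha},\qquad 0\le b_k\le\Phi_k .
$$

The nesting of the ranges and Lemma A.2(i) give

$$
\Phi_{k+1}\le\mathbb E\|(I-P_k)\mathcal A_k\|_F^2=\Phi_k-(1-f_k)b_k .
$$

Take $x=b_k/\Phi_k$ in (3.1), or any $x$ if $\Phi_k=0$. Backward induction yields

$$
\sum_{j\ge k}(a_j+b_j)\le v_k\Phi_k,\qquad\sum_{j\ge k}a_j\le w_k\Phi_k. \tag{3.3}
$$

By (2.3) and Lemma A.2(ii), $\mathbb E\|\mathcal A-\hat{\mathcal A}\|_F^2\le(1+\sqrt f)^2\sum_j(a_j+b_j)$. This proves the first bound.

For the second bound, put $\Delta_k=P_k-P_{k-1}$ for $2\le k\le d$. These projectors are mutually orthogonal, and $\Delta_k$ acts after mode $k-1$. Since $I=P_j+\sum_{k>j}\Delta_k$, equation (2.3) gives

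$$
\hat{\mathcal A}-\mathcal A=\sum_{j=1}^{d-1}P_j(\mathcal N_j-\mathcal R_j)+\sum_{k=2}^d\Delta_k\mathcal A_{k-1}-(I-P_1)\mathcal A .
$$

By Lemma A.2(ii) and (3.3), the first sum has $L^2$ norm at most $(1+\sqrt f)\sqrt{w_1\Phi_1}$. By Lemma A.2(i),

$$
\mathbb E\|\Delta_k\mathcal A_{k-1}\|_F^2\le\bar f^{\,k-1}\|\Delta_k\mathcal A\|_F^2,
$$

so the second sum has $L^2$ norm at most $\bar f^{(d-1)/2}\sqrt{\Phi_1}$. The last term has norm $\sqrt{\Phi_1}$. The triangle inequality finishes the proof. ∎

The recursion has three regimes.

**Corollary 3.3.** *Let $r_k=r$, $s_k=s$ and $l_k=l$ for all $k$, and let $\omega=\omega(r,s)$.*

1. *If $l\ge2s+2$, that is $f<1$, then*
$$
v_1\le\frac1{1-f}+w_1,\qquad w_1\le\omega\Big(\frac\alpha{1-f}\Big)^\alpha(d-1)^{1-\alpha}.
$$
*In particular, (1.1) holds. The bound on $w_1$ is an asymptotic equality as $d\to\infty$.*
2. *If $l=2s+1$, then $w_1=\gamma\omega(d-1)$.*
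3. *If $l\le2s$, then $w_1\le\gamma\omega(f^{d-1}-1)/(f-1)$.*

*Proof.* For $x_1,\dots,x_{d-1}\in[0,1]$, set

$$
\phi_1=1,\qquad\phi_{k+1}=(1-x_k+fx_k)\phi_k,\qquad H_k=\phi_kx_k^\alpha(1-x_k)^{1-\alpha}. \tag{3.4}
$$

Unrolling (3.1) gives

$$
w_1=\max\sum_k\omega H_k,\qquad v_1=\max\sum_k(\phi_kx_k+\omega H_k).
$$

We have $H_k\le\gamma\phi_k$, with equality at $x_k=\alpha$. This proves parts 2 and 3.

Let $f<1$. Then $(1-f)\sum_k\phi_kx_k=1-\phi_d\le1$, which gives the bound on $v_1$. Also,

$$
\phi_k^m-\phi_{k+1}^m\ge m(\phi_k-\phi_{k+1})\phi_{k+1}^{m-1}\ge m(1-f)H_k^m .
$$

Hence $\sum_kH_k^m\le\alpha/(1-f)$, and Hölder's inequality bounds $w_1$.

Conversely, fix $\vartheta\in(0,1)$. For large $d$, choose the $x_k$ so that $\phi_k^m=1-\vartheta(k-1)/(d-1)$. Then $\max_kx_k\to0$, and uniformly in $k$,

$$
H_k^m=(1+o(1))\frac{\alpha\vartheta}{(1-f)(d-1)}.
$$

Letting $\vartheta\to1$ proves the asymptotic equality. ∎

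### 3.2. Error bound without enlarged ranks

For $q\ge1$ we can also compare at the output rank itself, as (2.4) does.

**Theorem 3.4.** *Let $q\ge1$ and $l_k\ge2s_k+1$. Then*

$$
\mathbb E\|\mathcal A-\hat{\mathcal A}\|_F^2\le(1+\sqrt f)^2\sum_{k=1}^{d-1}\big(16(s_k+1)\big)^{1/(2q+1)}\,\tau_{s_k+1}^2(A_{[k]}).
$$

*Proof.* First consider one matrix with $\nu>s$, in the notation of Section 2.2. Choose an orthonormal basis $W$ of the range of $I-\Pi$ such that $W^\top DW$ is diagonal. Jensen's inequality, applied to each column, gives

$$
\|R\|_F^2=\operatorname{tr}(W^\top D^\alpha W)\le\operatorname{tr}\big[(W^\top DW)^\alpha\big].
$$

As in [9], split $G$, $W$ and $D$ after the first $s$ indices. From $W^\top D^{1/2}G=0$ we get

$$
W^\top D^{1/2}=W_2^\top F,\qquad F=D_2^{1/2}\,[-G_2G_1^{-1},\ I].
$$

Let $g_j^\top$ be row $j$ of $G$. Since $\|W_2\|_2\le1$ and $t\mapsto t^\alpha$ is increasing and concave,

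$$
\|R\|_F^2\le\operatorname{tr}\big[(FF^\top)^\alpha\big]\le\sum_j\big((FF^\top)_{jj}\big)^\alpha=\sum_{j>s}\sigma_j^2\big(1+\|g_j^\top G_1^{-1}\|^2\big)^\alpha .
$$

The last bracket is distributed as $Y/\xi^2$, where $\xi$ is standard normal and $Y=\xi^2+\chi_s^2$ has independent summands. Since $Y/\xi^2$ is independent of $Y$,

$$
\mathbb E(Y/\xi^2)^{1/3}=\frac{\mathbb E|\xi|^{-2/3}}{\mathbb EY^{-1/3}}\le\frac{\Gamma(1/6)}{2^{1/3}\Gamma(1/2)}(s+1)^{1/3}\le\big(16(s+1)\big)^{1/3}.
$$

As $\alpha\le1/3$, Jensen's inequality gives $\mathbb E\|R\|_F^2\le(16(s+1))^\alpha\tau_{s+1}^2(A)$.

Now let $P$ act after mode $k$ by removing the leading $s_k$ right singular vectors of $A_{[k]}$. Since every $f_j\le1$, Lemma A.2(i) gives

$$
\mathbb E\tau_{s_k+1}^2(A^{(k)})\le\mathbb E\|P\mathcal A_{k-1}\|_F^2\le\|P\mathcal A\|_F^2=\tau_{s_k+1}^2(A_{[k]}).
$$

Apply the matrix bound conditionally at each step, and sum with Lemma A.2(ii). ∎

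As $q\to\infty$ and $f\to0$, this becomes the TT-SVD bound of [14].

## 4. Worst-case tensors

In this section $r,s,l$ do not depend on $k$, with $s\ge r+2$ and $l\ge s+2$, and $\omega=\omega(r,s)$. Define

$$
\mathcal W=\sup_{\mathcal A}\frac{\mathbb E\|\mathcal A-\hat{\mathcal A}\|_F^2}{\operatorname{opt}_r(\mathcal A)^2}.
$$

The supremum runs over tensors of order $d$, of any admissible size, with $\operatorname{opt}_r(\mathcal A)>0$.

**Theorem 4.1** (large ranks). *Fix $d\ge2$ and $q\ge0$. Let $s\to\infty$ with $r/s\to\rho\in(0,1)$ and $f\to f_0\in[0,\infty)$. Compute $v_1,w_1$ from (3.1) with $f_k=f_0$ and $\omega_k=\omega_0:=\gamma\rho(1-\rho)^{-\alpha}$. Then*

$$
\liminf\mathcal W\ge L:=\max\big\{(1-\sqrt{f_0})_+^2\,v_1,\ (1+f_0)\,w_1,\ 1+f_0^{d-1}\big\}.
$$

*The factor in (3.2) converges to a limit $L'$ with the following properties.*

1. *Always $L'<12L$.*
2. *If $f_0=0$, then $\lim\mathcal W=L'=v_1$.*
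3. *If $f_0\le1$ and $q\ge1$, then $\limsup_{d\to\infty}L'/L\le(1+\sqrt{f_0})^2/(1+f_0)\le2$.*

**Theorem 4.2** (fixed ranks). *For all parameters, $\mathcal W\ge1+f^{d-1}$. If $q\ge1$, $r\ge4$ and $l\ge2s+2$, then for every $d\ge2$,*

$$
\mathcal W\ge\frac{(1-\sqrt f)^2}{2000}\,\frac rs\,(d-1)^{2q/(2q+1)},
$$

*and mode sizes at most $2s^2$ suffice for this second bound.*

Thus, for fixed $q\ge1$, $r\ge4$, $s$ and $l$, the ratio $\mathcal W$ is $\Theta(d^{2q/(2q+1)})$ when $l\ge2s+2$ and $\Theta(f^d)$ when $l\le2s$. The choice $l=2s$ in the experiments of [17] has $f=s/(s-1)$. It lies in the exponential regime, although $f^d$ becomes large only when $d\gg s$.

### 4.1. Construction

Given diagonal matrices $\Lambda_1,\dots,\Lambda_{d-1}$ of unit Frobenius norm, their *chain* is the tensor of order $d$ and unit norm with entries

$$
\mathcal T\big(i_1,(j_1,i_2),\dots,(j_{d-2},i_{d-1}),j_{d-1}\big)=\prod_k\Lambda_k(i_k,j_k).
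$$

Fix integers $h_k>s-r$, numbers $\varepsilon_k>0$, and a large $M$. Let $\mathcal C$ be the chain of the matrices $h_k^{-1/2}I_{h_k}$. Let $\mathcal B$ be $M$ times the chain of the $r\times r$ matrices

$$
\Lambda_k=M^{-1}\operatorname{diag}\big(M^2-(r-1)\varepsilon_k,\ \varepsilon_k,\dots,\varepsilon_k\big)^{1/2}.
$$

Place $\mathcal B$ and $\mathcal C$ on disjoint index sets in every mode, and let $\mathcal A=\mathcal B+\mathcal C$. Then $0<\operatorname{opt}_r(\mathcal A)\le1$.

Let $P_B,P_C$ be the two coordinate projectors in the last mode. Put

$$
\mathcal B_k=P_B\mathcal A_k,\qquad\mathcal C_k=P_C\mathcal A_k,\qquad\beta_k=\|\mathcal B_{k-1}\|_F^2/M^2,\qquad y_k=\|\mathcal C_{k-1}\|_F^2 .
$$

The first $k-1$ steps apply a linear map to modes $1,\dots,k-1$. Therefore

$$
(\mathcal B_{k-1})_{[k]}=(\mathbf a\otimes I_r)\Lambda_k(I_r\otimes\mathbf e)^\top,\qquad B_{[k]}=(\mathbf a_0\otimes I_r)\Lambda_k(I_r\otimes\mathbf e)^\top, \tag{4.1}
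$$

with vectors $\mathbf a,\mathbf a_0$ and a common unit vector $\mathbf e$. The tensor $\mathcal C_{k-1}$ has an analogous form, on disjoint rows and columns. So the squared singular values of $A^{(k)}$ form three groups:

$$
\beta_k\big(M^2-(r-1)\varepsilon_k\big)\ \text{(once)},\qquad\beta_k\varepsilon_k\ \ (r-1\text{ times}),\qquad y_k/h_k\ \ (h_k\text{ times}). \tag{4.2}
$$

By symmetry, the quantities in Section 2.2, taken given the first $k-1$ steps, are constant on each group. We mark the second and third groups by the subscripts $B$ and $C$.

Theorem 3.1, applied with the row space of the $\mathcal B$ block, gives

$$
\bar a_k:=\mathbb E_{k-1}\|P_B\mathcal R_k\|_F^2\le\omega y_k. \tag{4.3}
$$

By Lemma A.2, $\mathbb Ey_k\le\bar f^{\,k-1}$, and $\|\mathcal B_k-\mathcal B\|_{L^2}$ is bounded independently of $M$. In particular, $\beta_k\to1$ in probability as $M\to\infty$. We claim that

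$$
\mathbb E\|\mathcal B_{d-1}-\mathcal B\|_F^2=(1+f)\sum_k\mathbb E\bar a_k+o(1)\qquad(M\to\infty). \tag{4.4}
$$

By (2.3) and Lemma A.1,

$$
\mathbb E\|\mathcal B_k-\mathcal B\|_F^2-\mathbb E\|\mathcal B_{k-1}-\mathcal B\|_F^2=(1+f)\mathbb E\bar a_k-2\mathbb E\langle\mathcal B_{k-1}-\mathcal B,P_B\mathcal R_k\rangle .
$$

The columns of $(P_B\mathcal R_k)_{[k]}$ lie in the column space of $(\mathcal A_{k-1})_{[k]}$. By (4.1), projecting $(\mathcal B_{k-1}-\mathcal B)_{[k]}$ onto that space gives a scalar multiple of $(\mathcal B_{k-1})_{[k]}$. Moreover, $\langle\mathcal B_{k-1},P_B\mathcal R_k\rangle=\|P_B\mathcal R_k\|_F^2$. Hence

$$
\big|\mathbb E_{k-1}\langle\mathcal B_{k-1}-\mathcal B,P_B\mathcal R_k\rangle\big|\le\|\mathcal B_{k-1}-\mathcal B\|_F\,J_k,\qquad J_k=\frac{\bar a_k}{\|\mathcal B_{k-1}\|_F},
$$

with $J_k=0$ if $\mathcal B_{k-1}=0$. By (4.3), $J_k\to0$ in probability, and $J_k^2\le\bar a_k\le\omega y_k$.

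Finally, $y_k\le\prod_{j<k}\|(\Psi^{(j)}Q^{(j)})^\dagger\Psi^{(j)}\|_2^2$. By rotation invariance and Lemma A.1, these factors are independent and integrable, and their laws do not depend on $M$. So $J_k^2$ is uniformly integrable and $\mathbb EJ_k^2\to0$. The Cauchy–Schwarz inequality proves (4.4).

### 4.2. Large ranks

*Proof of Theorem 4.1.* The term $1+f_0^{d-1}$ follows from the first assertion of Theorem 4.2, which is proved independently below.

Fix $\varpi\in(0,1)$ and $x_1,\dots,x_{d-1}\in(0,1)$. Define $\phi_k,H_k$ by (3.4) with $f_0$ in place of $f$, and choose

$$
h_k=\Big\lceil\frac{s-\varpi r}{1-x_k}\Big\rceil,\qquad\lambda_k=\frac{\varpi x_k}{(1-\varpi)(1-x_k)},\qquad\varepsilon_k=\frac{\phi_k\lambda_k^\alpha}{h_k}.
$$

Let $M$ grow so fast with $s$ that $\beta_k\to1$ in probability and the remainder in (4.4) tends to zero. We show by induction that $y_k\to\phi_k$ in probability. This is clear for $k=1$. Assume it for $k$.

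By (2.2) and Lemma A.4, the numbers $\pi_i-\hat\pi_i$ are nonnegative and sum to 1. Hence $\pi_B-\hat\pi_B\le1/(r-1)$ and $\pi_C-\hat\pi_C\le1/h_k$. We also have

$$
\hat\pi_B\theta_C=\frac{\mu_B}{\mu_C}\hat\pi_C\theta_B,\qquad\frac{\mu_B}{\mu_C}\to\lambda_k,\qquad s-1\le(r-1)\pi_B+h_k\pi_C\le s .
$$

Along any sequence with $(\beta_k,y_k)\to(1,\phi_k)$, every limit point of $(\pi_B,\pi_C)$ therefore solves

$$
\pi_B(1-\pi_C)=\lambda_k\pi_C(1-\pi_B),\qquad\rho\pi_B+\frac{1-\varpi\rho}{1-x_k}\,\pi_C=1 .
$$

The first equation makes $\pi_B$ an increasing function of $\pi_C$, so the only solution in $[0,1]^2$ is $(\varpi,1-x_k)$. Thus $(\pi_B,\pi_C)\to(\varpi,1-x_k)$ in probability.

Write $Y=Q^{(k)\top}A^{(k)}P_C$ and $Z=Q_\perp^{(k)\top}A^{(k)}P_C$. Then $\|Y\|_F^2=(y_k/h_k)\sum_{i\in C}\Pi_{ii}$. Replacing one column of $G$ changes this sum by at most 1. By the Efron–Stein inequality, its conditional variance is at most $s/2$. Since $h_k$ is of order $s$, we get, in probability,

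$$
\|Y\|_F^2\to\phi_k(1-x_k),\qquad\|Z\|_F^2=\|P_C\mathcal R_k\|_F^2\to\phi_kx_k. \tag{4.5}
$$

In the notation of Lemma A.1, $y_{k+1}=\|Y+\Psi_1^\dagger\Psi_2Z\|_F^2$. Both $\|Y\|_2^2$ and $\|Z\|_2^2$ are at most $y_k/h_k$. Given $Y$ and $Z$, the following hold.

- The inner product $\langle Y,\Psi_1^\dagger\Psi_2Z\rangle$ has mean zero and variance at most $f(y_k/h_k)^2$.
- Given also $\Psi_1$, the variable $\|\Psi_1^\dagger\Psi_2Z\|_F^2$ has mean $\|\Psi_1^\dagger\|_F^2\|Z\|_F^2$ and variance at most $2\|\Psi_1^\dagger\|_F^4\,y_k^2/h_k$.
- The variable $\|\Psi_1^\dagger\|_F^2$ is a sum of $s$ inverse chi-square variables. Its mean is $f$, and by Minkowski's inequality its standard deviation is at most $f\sqrt{2/(l-s-3)}\to0$.

Hence $y_{k+1}\to\phi_k(1-x_k)+f_0\phi_kx_k=\phi_{k+1}$, which completes the induction.

By (2.1) and (4.2), with convergence in probability,

$$
\bar a_k\ge(r-1)\beta_k\varepsilon_k\theta_B\longrightarrow\omega_\varpi H_k,\qquad\omega_\varpi=\frac{\rho\,\varpi^\alpha(1-\varpi)^{1-\alpha}}{(1-\rho)\varpi+(1-\varpi)} .
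$$

Since $\|\mathcal A-\hat{\mathcal A}\|_F\ge\|\mathcal B-\mathcal B_{d-1}\|_F$, Fatou's lemma and (4.4) give

$$
\liminf\mathcal W\ge(1+f_0)\sum_k\omega_\varpi H_k.
$$

Fatou's lemma, (4.5) and Lemma A.2(ii) give

$$
\liminf\mathcal W\ge(1-\sqrt{f_0})_+^2\sum_k(\phi_kx_k+\omega_\varpi H_k).
$$

The AM–GM inequality is sharp, so $\sup_\varpi\omega_\varpi=\omega_0$. Taking suprema over $\varpi$ and the $x_k$ proves $\liminf\mathcal W\ge L$.

The recursion (3.1) is continuous in its parameters, so $L'$ exists. The second expression in (3.2) gives $L'\le(2\sqrt L+\sqrt{2L})^2<12L$. The first expression gives part 2. In part 3 we have $w_1\to\infty$ by Corollary 3.3, and the second expression gives the claim. ∎

### 4.3. Fixed ranks

*Proof of Theorem 4.2.* First run the algorithm on $\mathcal C$ alone, with $h_k=h>s$. Each nonzero $A^{(k)}$ has $h$ equal nonzero singular values. Lemma A.2(i) gives

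$$
\mathbb E\|\hat{\mathcal C}\|_F^2=\big(s/h+f(1-s/h)\big)^{d-1}.
$$

The first unfolding of $\hat{\mathcal C}$ has rank at most $s$, so $|\langle\mathcal C,\hat{\mathcal C}\rangle|\le\sqrt{s/h}\,\|\hat{\mathcal C}\|_F$. Letting $h\to\infty$ gives $\mathcal W\ge1+f^{d-1}$.

For the second assertion, use Section 4.1 with

$$
t=\lfloor r/2\rfloor,\qquad h_k=h=s-1-t,\qquad\varepsilon_k=\varepsilon/h,\qquad9\varepsilon=\big(288(d-1)\big)^{-\alpha}.
$$

The mode sizes are at most $r^2+h^2\le2s^2$. The number $g=r+h-s=r-1-t$ satisfies $r/4\le g\le2(t-1)$.

Let $\delta_k$ be the indicator of the event that $\|\mathcal B_j-\mathcal B\|_F\le M/2$ and $\|\mathcal C_j-\mathcal C\|_F\le1/2$ for all $j<k$. On this event $\beta_k,y_k\in[1/4,9/4]$. Using $\hat\pi_i\le1$ on the first and third groups, and $\sum_i\theta_i=g$, we get

$$
t-1=s-1-(h+1)\le(r-1)\hat\pi_B\le g\mu_B/\kappa .
$$

Hence $\kappa\le2\mu_B$ and $\theta_C\le\kappa/\mu_C\le2(9\varepsilon)^m$. It follows that

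$$
\delta_k\,\mathbb E_{k-1}\|P_C\mathcal R_k\|_F^2\le\tfrac92(9\varepsilon)^m .
$$

Let $T$ be the first index $j$ at which one of the two inequalities fails, and let $T=d-1$ if there is none. Then $\mathcal C_T-\mathcal C=\sum_k\delta_kP_C(\mathcal N_k-\mathcal R_k)$, and Lemma A.2(ii) gives

$$
\mathbb E\|\mathcal C_T-\mathcal C\|_F^2\le18(d-1)(9\varepsilon)^m=\tfrac1{16}.
$$

In the same way, (4.3) gives $\mathbb E\|\mathcal B_T-\mathcal B\|_F^2\le4\omega(d-1)$. By Markov's inequality, for large $M$ all the $\delta_k$ equal 1 with probability at least $1/2$.

When $\delta_k=1$, all $s+g$ values in (4.2) are at least $\varepsilon/(4h)$. Therefore

$$
\|\mathcal R_k\|_F^2\ge\tau_{s+1}^2(A^{(k)})\ge\frac{g\varepsilon}{4h}\ge\frac{r\varepsilon}{16s}.
$$

Lemma A.2(ii) now gives $\mathcal W\ge(1-\sqrt f)^2(d-1)r\varepsilon/(32s)$. The claim follows from $\alpha\le1/3$ and $32\cdot9\cdot288^{1/3}<2000$. ∎

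## 5. Conclusion

We proved quasi-optimality bounds for TT-subSKETCH that involve neither the mode sizes nor the intermediate matrices. The left sketch size decides whether the bound is sublinear, linear or exponential in the order. In the sublinear regime the exponent is $2q/(2q+1)$. So power iteration improves the equal-rank bound of Theorem 3.4, but it worsens the worst-case dependence on the order at enlarged ranks.

Some gaps remain. For $f_0>0$ the constant is determined only within the factors of Theorem 4.1. At $l=2s+1$ the linear lower bound is proved only in the large-rank limit. Our upper bounds also hold in the spectral norm of any unfolding, but we claim sharpness only in the Frobenius norm.

## Appendix A. Technical lemmas

**Lemma A.1** (see [15, Appendix A]). *Let $Q$ be fixed with $s$ orthonormal columns, and let $\Psi$ be Gaussian with $l\ge s+2$ rows. Then $\Psi_1=\Psi Q$ and $\Psi_2=\Psi Q_\perp$ are independent Gaussian matrices, and*

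$$
(\Psi Q)^\dagger\Psi A-Q^\top A=\Psi_1^\dagger\Psi_2Q_\perp^\top A .
$$

*Each diagonal entry of $(\Psi_1^\top\Psi_1)^{-1}$ has the law of $1/\chi^2_{l-s+1}$. For fixed $A$, the displayed matrix has mean zero and expected squared Frobenius norm $\frac s{l-s-1}\|Q_\perp^\top A\|_F^2$.*

**Lemma A.2.** *The following hold for Algorithm 2.1.*

*(i) If the fixed projector $P$ acts after mode $k$, then $\|P\mathcal R_k\|_F\le\|P\mathcal A_{k-1}\|_F$ and*

$$
\mathbb E_{k-1}\|P\mathcal A_k\|_F^2=\|P\mathcal A_{k-1}\|_F^2-(1-f_k)\,\mathbb E_{k-1}\|P\mathcal R_k\|_F^2 .
$$

*(ii) For each $k$, let the fixed projector $P_k$ act after mode $k$, and let $\delta_k\in\{0,1\}$ be determined by the first $k-1$ steps. Put $\varrho^2=\sum_k\mathbb E\,\delta_k\|P_k\mathcal R_k\|_F^2$. Then*

$$
(1-\sqrt f)\varrho\le\Big\|\sum_k\delta_kP_k(\mathcal N_k-\mathcal R_k)\Big\|_{L^2}\le(1+\sqrt f)\varrho .
$$

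*Proof.* Condition on the first $k-1$ steps and on $Q^{(k)}$. By Lemma A.1, $P\mathcal N_k$ has mean zero and expected squared norm $f_k\|P\mathcal R_k\|_F^2$. The tensors $P(\mathcal A_{k-1}-\mathcal R_k)$ and $P\mathcal R_k$ are orthogonal, so (2.3) gives (i). By induction, all second moments are finite.

For $j>k$, the columns of $(P_j\mathcal R_j)_{[k]}$ lie in the range of $U_k$, while those of $(P_k\mathcal R_k)_{[k]}$ are orthogonal to it. Hence $\|\sum_k\delta_kP_k\mathcal R_k\|_{L^2}=\varrho$. The tensors $\delta_kP_k\mathcal N_k$ are martingale differences, so $\|\sum_k\delta_kP_k\mathcal N_k\|_{L^2}\le\sqrt f\,\varrho$. The triangle inequality gives (ii). ∎

**Lemma A.3.** *Let $a,b>0$. Let $\xi,\eta$ be standard normal and $c\ge0$ be random, all three independent. Put $S=a\xi^2+b\eta^2+c$, $u=a\xi^2/S$ and $u'=b\eta^2/S$. Then*

$$
\mathbb Eu\;\mathbb Eu'\le2\,\mathbb E(uu'),\qquad b\,\mathbb Eu-a\,\mathbb Eu'=2(b-a)\,\mathbb E(uu').
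$$

*Proof.* By continuity we may assume $a\ne b$. For $t\ge0$ define

$$
z=\sqrt{\frac{1+tb}{1+ta}},\qquad F_a=\frac{a(z-1)}{b-a},\qquad F_b=\frac{b(1-1/z)}{b-a}.
$$

Both functions are bounded and vanish at $t=0$. Direct computation gives $bF_a-aF_b=(b-a)F_aF_b$ and

$$
F_a'=\frac{a/2}{(1+ta)^{3/2}(1+tb)^{1/2}},\quad F_b'=\frac{b/2}{(1+ta)^{1/2}(1+tb)^{3/2}},\quad(F_aF_b)'=\frac{abt/2}{(1+ta)^{3/2}(1+tb)^{3/2}} .
$$

Choose a random $\zeta\in(0,\infty]$ with $\mathbb P(\zeta>t)=\mathbb Ee^{-tc/2}$. Insert

$$
S^{-1}=\tfrac12\int_0^\infty e^{-tS/2}\,dt,\qquad S^{-2}=\tfrac14\int_0^\infty te^{-tS/2}\,dt,
$$

and integrate over $\xi$ and $\eta$. This gives

$$
\mathbb Eu=\mathbb EF_a(\zeta),\qquad\mathbb Eu'=\mathbb EF_b(\zeta),\qquad2\,\mathbb E(uu')=\mathbb E\big[F_a(\zeta)F_b(\zeta)\big].
$$

The identity follows. The inequality is Chebyshev's association inequality for the increasing functions $F_a$ and $F_b$. ∎

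**Lemma A.4.** *In the notation of Section 2.2, with $\nu>s\ge2$, we have $\theta_i\le\kappa/(\kappa+\mu_i)$ for every $i$. Equivalently, $\hat\pi_i\le\pi_i$.*

*Proof.* Move index $i$ to the first position, and write $D=\operatorname{diag}(\mu,D')$. Multiply $G$ on the right by an orthogonal matrix that depends only on its first row, so that this row becomes $(\chi,0,\dots,0)$ with $\chi^2\sim\chi_s^2$. This leaves $\Pi$ unchanged. The other rows form a Gaussian matrix $[g,G']$ that is independent of the first row.

Let $P'$ project onto the orthogonal complement of the range of $D'^{1/2}G'$, and put $K=D'^{1/2}P'D'^{1/2}$. Then

$$
I-\Pi=\operatorname{diag}(1,P')-\frac{yy^\top}S,\qquad y=\begin{pmatrix}\sqrt\mu\,\chi\\P'D'^{1/2}g\end{pmatrix},\qquad S=\mu\chi^2+g^\top Kg .
$$

Condition on $G'$, and denote conditional means by bars. Let $k_j$ be the positive eigenvalues of $K$, and let $\xi_j$ be the coordinates of $g$ along corresponding orthonormal eigenvectors. Put $u_0=\mu\chi^2/S$ and $u_j=k_j\xi_j^2/S$. Then $u_0=\Pi_{11}$, $\sum_{j\ge1}u_j=1-u_0$, and

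$$
T:=\operatorname{tr}\big(D(I-\Pi)\big)=\mu(1-u_0)+\sum_{j\ge1}k_j(1-u_j).
$$

Apply Lemma A.3 to $\xi_j^2$ and each of the $s$ squares that make up $\chi^2$, and add the results. This gives

$$
\bar u_0\bar u_j\le2\,\overline{u_0u_j},\qquad k_j\bar u_0-s\mu\bar u_j=2(k_j-\mu)\,\overline{u_0u_j}.
$$

Sum the identity over $j\ge1$. Then use the inequality and the concavity of $u(1-u)$:

$$
\begin{aligned}
s\mu(1-\bar u_0)&=\sum_{j\ge1}k_j\big(\bar u_0-2\,\overline{u_0u_j}\big)+2\mu\,\overline{u_0(1-u_0)}\\
&\le\bar u_0\sum_{j\ge1}k_j(1-\bar u_j)+2\mu\bar u_0(1-\bar u_0)\\
&=\bar u_0\bar T+\mu\bar u_0(1-\bar u_0).
\end{aligned}
$$

Since $\bar u_0\le1$, we obtain $(s-1)\mu(1-\bar u_0)\le\bar u_0\bar T$, that is,

$$
1-\bar u_0\le\frac{\bar T}{\bar T+(s-1)\mu}.
$$

The right side is concave in $\bar T$, and $\mathbb ET=(s-1)\kappa$. Averaging over $G'$ with Jensen's inequality proves the lemma. ∎
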